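# Failure of a Global Algorithm for Nonlinear Semidefinite Programming on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The global sequential semidefinite programming (S-SDP) algorithm of Correa and Ramírez has a convergence guarantee when its penalty parameters stay bounded. We show that convexity, an error bound and an exact penalty function cannot replace this hypothesis. Our main example has a strongly convex quadratic objective, a convex quadratic 4×4 matrix inequality and a global Lipschitz error bound. With identity Hessian approximations, the objective values tend to $+\infty$ from almost every starting point. In a second example the iterates converge to nonoptimal points from a set of positive measure. We then prove that bounded runs with least multipliers have only optimal cluster points if the problem is convex, the constraints are analytic with an error bound of exponent above $1/2$, and the Hessian approximations are bounded and uniformly exceed half the Lipschitz constant of the objective gradient. The examples show that both thresholds are sharp.

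**Key-words:** Nonlinear semidefinite programming, exact penalty function, error bound, global convergence, counterexample

**AMS Subject Classification:** 90C22, 90C55.

## 1 Introduction

Our subject is the convex problem

$$(P_C)\qquad \text{minimize } f(x)\quad\text{subject to}\quad \mathcal A(x)\preceq0,\quad h(x)=0 .$$

Here $f:\mathbb R^n\to\mathbb R$ is convex, $\mathcal A$ is symmetric-matrix-valued and convex for the semidefinite order, and $h(x)=h_0+Hx$. The derivatives are locally Lipschitz and the feasible set $F$ is nonempty.

Correa and Ramírez [7] extended Han's method [10] to problems of this form, convex or not. Their algorithm computes a direction $d_k$ from a linearized problem with Hessian approximation $M_k$, and then backtracks on

$$\theta_\sigma=f+\sigma v,\qquad v(x)=\lambda_1(\mathcal A(x))_++\|h(x)\| .$$

Assume that the derivatives are Lipschitz and that the positive definite matrices $M_k$ and their inverses are bounded. Then [7, Theorem 13] gives three alternatives: the penalty parameters and multipliers are unbounded, the merit values tend to $-\infty$, or the Karush-Kuhn-Tucker (KKT) residuals tend to zero.

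Nothing is asserted about the iterates in the first case. Slater's condition, with $H$ surjective, excludes that case for bounded runs. On the other hand, a single KKT multiplier already makes $\theta_\sigma$ an exact penalty function for all large $\sigma$ [7, Proposition 9]. This raises the question of whether exactness, or the stronger property of an error bound, is enough for convergence.

The closest work is that of Andreani, Haeser, Mito and Ramírez [1], in the line of Qi and Wei [12]. They show that the limit of a subsequence *along which $d_k\to0$* is an approximate KKT point. It is therefore a KKT point under a constant rank type condition that lies between Robinson's condition and the error bound. Other global results [3, 9, 15] concern modified algorithms.

The negative results that we know are of other kinds. Chamberlain's cycles [6] rely on penalty weights that can decrease. Byrd, Marazzi and Nocedal [5] study Newton iterations that stall at singularities. In [2] the iterates approach the solution without certifying it, and in [8] only the rate of convergence is lost.

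We answer the question negatively. After a review of the algorithm in Section 2, Section 3 gives two examples. Both have convex quadratic data, a strongly convex objective and an exact penalty function, and both use $M_k=I$.

- The first has a global Lipschitz error bound. From every point outside three hyperplanes, all subproblems are strictly feasible, and yet $f(x_k)\to+\infty$. A variant has bounded iterates whose cluster points are not approximate KKT points, so the hypothesis $d_k\to0$ cannot be dropped from the first assertion of [1] recalled above.
- In the second, the iterates converge to feasible nonoptimal points from a set of positive measure.

Both failures occur for every choice of multipliers and every admissible penalty update. Section 4 proves a convergence theorem for bounded runs without Slater's condition, whose two numerical thresholds are attained by these examples. It also shows that a penalty update that ignores the multipliers needs no constraint qualification on bounded runs.

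### 1.1 Notations

We write $\lambda_1$ for the largest eigenvalue, $a_+=\max\{a,0\}$, $\oplus$ for the block diagonal sum, and $e_i$ for the coordinate vectors. The derivative of $\mathcal A$ is $D\mathcal A$, and a star denotes the adjoint. Along a run,

$$g_k=\nabla f(x_k),\qquad v_k=v(x_k),\qquad \mathcal A_k(d)=\mathcal A(x_k)+D\mathcal A(x_k)d .$$

The letters $c,C$ denote positive constants independent of $k$. We often use the fact that no diagonal entry of $\mathcal A(x)$ exceeds $v(x)$.

## 2 Global S-SDP Algorithm Review

Fix $w,\beta\in(0,1)$ and $\bar\sigma>0$. Given $x_k$ and $M_k\succ0$, the tangent problem is

$$(T_k)\qquad \text{minimize } q_k(d)=g_k^Td+\tfrac12d^TM_kd\quad\text{subject to}\quad \mathcal A_k(d)\preceq0,\quad h(x_k)+Hd=0 .$$

A multiplier for its solution $d_k$ is a pair $(Z,\lambda)$ with

$$g_k+M_kd_k+D\mathcal A(x_k)^*Z+H^T\lambda=0,\qquad Z\succeq0,\qquad Z\mathcal A_k(d_k)=0. \tag{1}$$

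An iteration of the algorithm of [7] has four steps.

**Step 1** Find $d_k$ and a multiplier $(Z,\lambda)$. Put $\nu_k=\max\{\operatorname{Tr}Z,\|\lambda\|\}$.

**Step 2** Choose $\sigma_k$ with

$$\sigma_k\ge\nu_k+\bar\sigma . \tag{2}$$

From some index on, $\sigma_k=\sigma_{k-1}$ whenever this value satisfies (2). If $\{\sigma_k\}$ is bounded, it must be eventually constant.

**Step 3** Put $\Gamma_k=\sigma_kv_k-g_k^Td_k$. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with

$$\theta_{\sigma_k}(x_k+\alpha d_k)\le\theta_{\sigma_k}(x_k)-w\alpha\Gamma_k. \tag{3}$$

**Step 4** Put $x_{k+1}=x_k+\alpha_kd_k$.

Taking the inner product of the first equation in (1) with $d_k$ and using (2), we get

$$\Gamma_k=d_k^TM_kd_k+\sigma_kv_k-\operatorname{Tr}(Z\mathcal A(x_k))-\lambda^Th(x_k)\ \ge\ d_k^TM_kd_k+\bar\sigma v_k. \tag{4}$$

Let $\Omega_k$ be the set of points $x_k+d$ with $d$ feasible for $(T_k)$. Convexity gives $\mathcal A_k(d)\preceq\mathcal A(x_k+d)$, so

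$$F\subseteq\Omega_k. \tag{5}$$

If $M_k=I$, then $x_k+d_k$ is the projection of $x_k-g_k$ onto $\Omega_k$.

## 3 Counterexamples with an Exact Penalty Function

In this section $M_k=I$ and there are no equality constraints. The two theorems use no property of Step 2 other than (2). They therefore also cover updates that allow $\sigma_k$ to decrease.

### 3.1 Divergence from almost every point

For $K\ge2$ and $x=(s,t,y,u)\in\mathbb R^4$, consider

$$(E_1)\qquad\begin{array}{ll}\text{minimize}& \frac1{16}(s^2+t^2)+\frac12\left(y+\frac14\right)^2+\frac K2u^2\\[2mm] \text{subject to}&\begin{pmatrix}s^2&st\\ st&t^2-y\end{pmatrix}\oplus(s^2+s)\oplus(s^2-s)\preceq0.\end{array}$$

The quadratic part of $\mathcal A$ is positive semidefinite at every point, so $\mathcal A$ is convex. We have $F=\{s=0,\ y\ge t^2\}$ and the global error bound

$$\operatorname{dist}(x,F)\le|s|+(t^2-y)_+\le2v(x)\qquad\forall x\in\mathbb R^4. \tag{6}$$

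The unique solution is $x_*=0$. It has the multiplier $Z_*=\frac14e_2e_2^T$, and the Hessian of the Lagrangian is positive definite. For $\sigma\ge\frac14$ we have $\theta_\sigma\ge f+\operatorname{Tr}(Z_*\mathcal A)$, with equality at $0$. Thus $0$ is the unique global minimizer of $\theta_\sigma$.

The tangent problem can be solved explicitly. Changing the sign of $s$ or of $t$ preserves $f$ and conjugates $\mathcal A$ by an orthogonal matrix, so it suffices to treat $s,t>0$.

**Lemma 1** *Let $x_k=(s,t,y,u)$ with $s,t>0$, and put $\ell=s/(1+2s)\in(0,\frac12)$. Define $r>0$ and $\zeta$ by*

$$r(1-2\ell+2\zeta)=\left(\tfrac78-\ell\right)t,\qquad \zeta=\tfrac14+(1-2\ell)r^2. \tag{7}$$

*Then $(T_k)$ is strictly feasible, and $x_k+d_k=(s',t',y',u')$ is given by*

$$s'=\ell s,\qquad t'=\ell t+(1-2\ell)r,\qquad y'=(1-2\ell)r^2,\qquad u'=(1-K)u. \tag{8}$$

*Moreover $r\le\frac34t$ and $0<t'<\frac78t$. Multipliers exist, they all have the same diagonal blocks, and*

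$$\operatorname{Tr}Z\ge\frac{t^2}{64s^2},\qquad \operatorname{Tr}(Z\mathcal A(x_k))\le(2+t^2)v_k. \tag{9}$$

**Proof.** After substitution of $\zeta$, the left side of the first equation in (7) increases from $0$ to $\infty$ with $r$. So $r$ is well defined. Since $\zeta\ge\frac14$ and $\ell<\frac12$,

$$\frac rt\le\frac{7/8-\ell}{3/2-2\ell}\le\frac34 .$$

Equation (7) also gives $t'=\frac78t-2\zeta r$, hence $0<t'<\frac78t$.

At the point (8), the linearized matrix equals

$$-(1-2\ell)\begin{pmatrix}s\\ t-r\end{pmatrix}\begin{pmatrix}s\\ t-r\end{pmatrix}^T\oplus\ 0\ \oplus\ (-2\ell s)\ \preceq\ 0 .$$

The kernel of its first block is spanned by $\xi=((r-t)/s,\,1)^T$. Complementarity forces the diagonal blocks of $Z$ to be $\zeta'\xi\xi^T$, $\eta$ and $0$, with $\zeta',\eta\ge0$. As $x_k-g_k=(\frac78s,\frac78t,-\frac14,(1-K)u)$, the first equation in (1) reduces to

$$\eta(1+2s)=\left(\tfrac78-\ell\right)s+\frac{2\zeta' r(t-r)}s,\qquad t'-\tfrac78t+2\zeta'r=0,\qquad y'+\tfrac14=\zeta'. \tag{10}$$

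This system has exactly one solution, and it has $\zeta'=\zeta$ and $\eta>0$. Thus (8) solves the convex problem $(T_k)$, and the diagonal blocks of $Z$ are unique.

The first bound in (9) follows from $\operatorname{Tr}Z\ge\zeta(t-r)^2/s^2$. By (10), $\eta(s^2+s)\le s^2+2\zeta r(t-r)$. Therefore

$$\operatorname{Tr}(Z\mathcal A(x_k))=\zeta(r^2-y)+\eta(s^2+s)\le\zeta\big(t^2-y-(t-r)^2\big)+s^2\le(\zeta+1)v_k,$$

which gives the second bound. Finally, at the point $(0,0,1,0)$ the linearized matrix is

$$-\begin{pmatrix}s^2&st\\ st&t^2+1\end{pmatrix}\oplus(-s^2)\oplus(-s^2)\prec0. \qquad ■$$

The multiplier is thus at least of order $t^2/s^2$, while the infeasibility is at least $s$. We show next that their product tends to infinity. The line search can then accept large increases of $f$ in exchange for vanishing gains in feasibility.

**Theorem 2** *Let $w,\beta\in(0,1)$ and $K\ge2$, and suppose that $1/K$ is not a power of $\beta$. Apply the algorithm to $(E_1)$ with $M_k=I$, from any point with $s_0t_0u_0\ne0$. Then every tangent problem is strictly feasible and $(s_k,t_k,y_k)\to0$. Furthermore:*

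1. *If $K>2$, then $\|x_k\|\to\infty$ and $f(x_k)\to+\infty$.*
2. *If $K=2$, the run is bounded and its cluster points are $(0,0,0,\pm\bar u)$ for some $\bar u\neq0$.*

**Proof.** We may assume $s_0,t_0>0$. Let $\ell_k,t_k',y_k'$ be the quantities of Lemma 1 at $x_k$, and put $\tau_k=t_k'/t_k\in(0,\frac78)$. Then

$$\begin{aligned}s_{k+1}&=(1-\alpha_k(1-\ell_k))s_k,& t_{k+1}&=(1-\alpha_k(1-\tau_k))t_k,\\ y_{k+1}&=(1-\alpha_k)y_k+\alpha_ky_k',& u_{k+1}&=(1-K\alpha_k)u_k.\end{aligned} \tag{11}$$

So $s_k$ and $t_k$ are positive and decreasing, and Lemma 1 applies at every iteration. Also $u_k\ne0$, because $K\alpha_k\ne1$.

*The step lengths are not summable.* By (4) and (9),

$$\Gamma_k\ge\|d_k\|^2+\max\{\bar\sigma,\ \sigma_k-2-t_0^2\}\,v_k\ge\|d_k\|^2+\gamma\sigma_kv_k,\qquad\gamma=\frac{\bar\sigma}{\bar\sigma+2+t_0^2}. \tag{12}$$

Let $Q$ be the quadratic part of $\mathcal A$. We have

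$$\mathcal A(x_k+\alpha d_k)=(1-\alpha)\mathcal A(x_k)+\alpha\mathcal A_k(d_k)+\alpha^2Q(d_k),$$

and $\lambda_1(Q(d_k))\le R:=s_0^2+t_0^2$. Hence, for $\alpha\in(0,1]$,

$$\theta_{\sigma_k}(x_k+\alpha d_k)-\theta_{\sigma_k}(x_k)\le-\alpha\Gamma_k+\alpha^2\left(\tfrac K2\|d_k\|^2+\sigma_kR\right).$$

With (12) and $v_k\ge s_k$, this yields

$$\alpha_k\ge\beta(1-w)\min\{2/K,\ \gamma s_k/R\}.$$

If $\sum\alpha_k$ were finite, (11) would keep $s_k$ away from zero. Then $\alpha_k$ would stay away from zero too, a contradiction. So $\sum\alpha_k=\infty$.

It now follows from (11) that $s_k,t_k\to0$. Then $y_k'\to0$, and so $y_k\to0$. By (7) and (8), $\ell_k\to0$ and $\tau_k\to\frac7{12}$.

*The penalty term tends to infinity.* Put $\omega_k=t_k^2/s_k$. For large $k$,

$$\frac{\omega_{k+1}}{\omega_k}\ge\frac{1-2\alpha_k(1-\tau_k)}{1-\alpha_k(1-\ell_k)}\ge1+\alpha_k(2\tau_k-1-\ell_k)\ge1+\frac{\alpha_k}7 .$$

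Thus $\omega_k\to\infty$, and (2) and (9) give

$$\sigma_kv_k\ge\omega_k/64\to\infty. \tag{13}$$

*Acceptance of the unit step.* By (8), $s_k'\le s_k^2$ and $(t_k')^2-y_k'=O(s_kt_k^2)$. All entries of $\mathcal A(x_k+d_k)$ are therefore $o(s_k)$, and $v(x_k+d_k)=o(v_k)$. For $\alpha=1$, the test (3) is equivalent to

$$\tfrac12d_k^T\nabla^2f\,d_k+\sigma_kv(x_k+d_k)\le(1-w)\Gamma_k .$$

The left side is $\frac12K^3u_k^2+o(1)+o(\sigma_kv_k)$. The right side is at least $(1-w)\gamma\sigma_kv_k$. By (13), there are $\varepsilon>0$ and $k_0$ such that

$$k\ge k_0\ \text{ and }\ u_k^2\le\varepsilon\omega_k\quad\Longrightarrow\quad\alpha_k=1. \tag{14}$$

A unit step multiplies $u_k^2$ by $(K-1)^2$. It multiplies $\omega_k$ by $\tau_k^2/\ell_k$, which tends to infinity. After enlarging $k_0$, the premise of (14) therefore persists once it holds.

*Conclusion.* Let $K>2$. If the premise of (14) holds at some index, then $u_{k+1}=(1-K)u_k$ from there on, and $|u_k|\to\infty$. If it never holds, then $u_k^2>\varepsilon\omega_k\to\infty$. This proves 1.

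Let $K=2$. Then $|u_k|$ is nonincreasing, so the premise eventually holds. From there on $u_{k+1}=-u_k\ne0$, which proves 2. ■

In case 2, the derivative of the Lagrangian with respect to $u$ is $2u$ for every multiplier. The cluster points are therefore not approximate KKT points: the gradient of the Lagrangian cannot tend to zero along any sequence approaching them.

**Remark 1** Replace the two entries $st$ in $(E_1)$ by zero. This changes neither $F$ nor (6), and gives an ordinary nonlinear program. Its tangent problems separate, and they have a multiplier whose only possibly nonzero entries are

$$\frac{3t^2+1}{4(4t^2+1)}\le\frac14\qquad\text{and}\qquad\frac{(7/8-\ell)|s|}{1+2|s|}\le\frac12,\qquad \ell=\frac{|s|}{1+2|s|}.$$

With these multipliers $\sigma_k$ is eventually constant, so the run is bounded. By Lemma 5 below, it converges to $x_*$ from every starting point. The off-diagonal entries alone turn global convergence into divergence almost everywhere.

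### 3.2 Convergence to a nonoptimal point

In $(E_1)$ the matrix $M_k=I$ underestimates the curvature of $f$, and the accepted steps are too long. In the next example $\nabla^2f\prec I$, and they are too short. Let $x=(s,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^2$ and $b=(17,6)^T$, and consider

$$(E_2)\qquad\begin{array}{ll}\text{minimize}&\frac14\left(s^2+y^2+\|z-b\|^2+s(1-y)\right)\\[2mm] \text{subject to}&\begin{pmatrix}s^2&-s&sz^T\\ -s&-y&z^T\\ sz&z&(\|z\|^2-2)I_2\end{pmatrix}\oplus(\|z\|^2-1)\oplus(-s)\preceq0.\end{array}$$

Here $\frac14I\preceq\nabla^2f\preceq\frac34I$. By the Cauchy-Schwarz inequality, the quadratic part $Q$ of $\mathcal A$ is positive semidefinite at every point. So $\mathcal A$ is convex, and

$$F=\{s=0,\ \|z\|\le1,\ y\ge\|z\|^2/(2-\|z\|^2)\}.$$

Near each relative interior point of $F$ we have $\operatorname{dist}(x,F)=|s|\le v(x)^{1/2}$.

Among feasible points with $\|z\|=\rho$, the least value of $4f$ is $\rho^4/(2-\rho^2)^2+(\|b\|-\rho)^2$. This decreases on $[0,1]$, so the solution is $x_*=(0,1,b/\|b\|)$.

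Deleting the first and last rows and columns of $\mathcal A$ leaves a constraint in $(y,z)$ alone, which is strictly feasible at $(1,0)$. The problem restricted to $s=0$ thus has a multiplier. Since $\partial f/\partial s$ vanishes at $x_*$, padding this multiplier with zeros gives one for $(E_2)$. Consequently $\theta_\sigma$ is exact for large $\sigma$.

Put $\delta(x)=1-\|z\|^2$ and $\bar x=(0,2,(1,0))$. Let $d(x)$ be the solution of the tangent problem at $x$, and $d_z(x)$ its $z$-component.

**Lemma 3** *There are $c_0>0$ and a closed ball $U$ around $\bar x$ in the hyperplane $s=0$, with $y\ge\frac32$ on $U$, such that the following holds. On $U$ the map $d$ is smooth, its $s$-component vanishes, $\frac12\le\|d_z\|\le2$, and*

$$\psi_\alpha(x):=\delta(x+\alpha d(x))=(1-\alpha)\delta(x)-\alpha^2\|d_z(x)\|^2. \tag{15}$$

*If $x\in U$ and $\delta(x)>0$, the tangent problem has multipliers, and each satisfies $\operatorname{Tr}Z\ge c_0/\delta(x)^2$.*

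**Proof.** Let $s=0$. Write $x+d=(s',y',z')$, $p=x-\nabla f(x)$ and $\ell=2z^Tz'-\|z\|^2$. The first diagonal entry of the linearized matrix is zero. The linearized constraint is therefore equivalent to

$$s'=0,\qquad \|z'\|^2/(2-\ell)-y'\le0,\qquad\ell-1\le0 .$$

When both inequalities are active, the optimality conditions of this convex program in $(y',z')$ are

$$y'-p_y=\zeta,\qquad z'-p_z+2\zeta z'+2(\zeta\|z'\|^2+\eta)z=0,\qquad\zeta,\eta\ge0. \tag{16}$$

At $\bar x$ we have $p=(\frac14,1,(9,3))$. Then $y'=2$, $z'=(1,1)$ makes both constraints active and satisfies (16) with $\zeta=\eta=1$. The two constraint gradients are independent, and the Hessian of the Lagrangian is positive definite. By the implicit function theorem, $y',z',\zeta,\eta$ depend smoothly on $x$ near $\bar x$, and both constraints stay active. In particular $\ell=1$, that is, $2z^Td_z=\delta(x)$. This gives (15).

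The kernel of the first linearized block is spanned by the columns of $E=[e_1,\ (0,1,z')^T]$. So the diagonal blocks of a multiplier have the form

$$E\begin{pmatrix}a&a'\\ a'&\zeta\end{pmatrix}E^T,\qquad\eta,\qquad\eta' .$$

The $(y,z)$-components of the first equation in (1) are exactly (16). Since $2(z^Tz'-1)=-\delta(x)$, its $s$-component is $-a'\delta(x)=p_s+\eta'$, where $p_s=(y-1)/4\ge\frac18$. Positive semidefiniteness of the blocks amounts to $\eta'\ge0$ and $a\ge(a')^2/\zeta$. For $\delta(x)>0$ these conditions can be met, and they force $a\ge1/(64\zeta\delta(x)^2)$. ■

The next proof produces jamming, a phenomenon familiar from feasible direction methods [14]. Its count of intervals adapts Rényi's count for expansions in a noninteger base [13].

**Theorem 4** *Let $w,\beta\in(0,1)$. There is a set of starting points of positive Lebesgue measure in $\mathbb R^4$ from which the algorithm, applied to $(E_2)$ with $M_k=I$, is well defined and converges to a feasible nonoptimal point.*

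**Proof.** Let $\varepsilon>0$ be small. All implicit constants are independent of $\varepsilon$. We first consider starting points on the segments

$$\delta_0\in(0,\varepsilon]\ \longmapsto\ \big(0,\ y,\ \sqrt{1-\delta_0}\,(\cos\phi,\sin\phi)\big), \tag{17}$$

with $(y,\phi)$ in a small fixed neighborhood of $(2,0)$.

*The line search.* Let $x\in U$ be within $O(\sqrt\varepsilon)$ of these segments, with $0<\delta(x)\le\varepsilon$. Then $x$ is feasible, and $\Gamma=-\nabla f(x)^Td(x)$ satisfies $\|d(x)\|^2\le\Gamma\le c_0C_1$ for a constant $C_1$.

If $\psi_\alpha(x)>0$, then $\alpha\le2\sqrt\varepsilon$ by (15), and the trial point is feasible. The step is accepted, because $\frac38\alpha\le1-w$.

Call $\alpha\in(0,1]$ *excluded* at $x$ if $\psi_\alpha(x)<-C_1\delta(x)^2$. For such a step, Lemma 3 shows that the penalty term at the trial point exceeds $\Gamma$. As $f$ decreases by at most $\alpha\Gamma$, the step is rejected. From (15) we also obtain

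$$\alpha^2\ge8\delta(x)\ \Rightarrow\ \alpha\text{ is excluded at }x;\qquad\quad \alpha\le\tfrac12,\ \psi_\alpha(x)\le0\ \Rightarrow\ \delta(x)\le8\alpha^2. \tag{18}$$

*An auxiliary process.* Let $j_0$ be the least integer with $\beta^{2j_0}<8\varepsilon$. In stage $j=j_0,j_0+1,\dots$, replace $x$ by $x+\beta^jd(x)$ as long as $\psi_{\beta^j}(x)>0$.

Throughout stage $j$ we have $0<\delta\le8\beta^{2j-2}$, by (18) or by the choice of $j_0$. Each move lowers $\delta$ by at least $\beta^{2j}/4$, so a stage has at most $32/\beta^2$ moves. The sum of all step lengths is therefore $O(\sqrt\varepsilon)$. The process stays in $U$, makes infinitely many moves, and converges to a feasible point of $U$. This point is not $x_*$, which has $y=1$.

Call the starting point *good* if, for every $j\ge j_0$, the step $\beta^j$ is excluded at the last point of stage $j$.

*From a good point, the algorithm follows the process.* Suppose that $a$ is excluded at $x$, and that the process moves to $x_+=x+\alpha d(x)$. We claim that $a$ is excluded at $x_+$. If $a^2\ge8\delta(x_+)$, this follows from (18). Otherwise $a\le\frac12$ and $a^2\le64\alpha^2/\beta^2$. Then (15) and the smoothness of $d$ give

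$$\psi_a(x_+)-\psi_a(x)\le-\alpha^2/8+O(\alpha^3)\le0 .$$

Since $\delta(x_+)<\delta(x)$, the claim follows.

The steps $\beta^i$ with $i<j_0$ are excluded from the outset, by (18). Hence at each move of stage $j$, all $\beta^i$ with $i<j$ are rejected and $\beta^j$ is accepted.

*Most points are good.* Fix a segment (17). Any composition of maps $x\mapsto x+\alpha d(x)$ whose step lengths have sum $O(\sqrt\varepsilon)$ is $O(\sqrt\varepsilon)$-close to the identity in $C^1$. The value of $\delta$ after such a composition is thus a function of $\delta_0\in[0,\varepsilon]$ with derivative in $[\frac12,2]$.

Group the points of the segment according to their moves up to the end of stage $j$. We show by induction that the groups are intervals, and that the current value of $\delta$ extends to zero at the left endpoint of each. Before stage $j_0$ there is a single such interval.

Let $J$ be one of these intervals at the start of stage $j$, with left endpoint $a_0$. Let $\varphi_i(\delta_0)$ be the value of $\delta$ after $i$ further moves with step $\beta^j$. If $\varphi_i(a_i)=0$, then $\varphi_{i+1}(a_i)\le-\beta^{2j}/4$ by (15). So the zero $a_{i+1}$ of $\varphi_{i+1}$, if there is one, is at least $a_i+\beta^{2j}/8$. The points of $J$ that make exactly $i$ moves are those in $(a_i,a_{i+1}]$, where $a_{i+1}=\infty$ if there is no zero. This completes the induction, and shows that $J$ splits into at most $1+8|J|\beta^{-2j}$ intervals.

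The number $N_j$ of intervals after stage $j$ therefore satisfies $N_j\le N_{j-1}+8\varepsilon\beta^{-2j}$. Hence $N_j\le1+C\varepsilon\beta^{-2j}$.

A point violates the definition of goodness at stage $j$ only if, at the end of that stage,

$$-64C_1\beta^{4j-4}\le\psi_{\beta^j}\le0 .$$

By the derivative bound, these points have measure $O(\beta^{4j})$ in each of the $N_j$ intervals. The points that are not good thus have measure at most

$$C\sum_{j\ge j_0}(1+\varepsilon\beta^{-2j})\beta^{4j}=O(\varepsilon^2).$$

Fix $\varepsilon$ so that this is below $\varepsilon/2$. The good points form a Borel set $G$, which has positive three-dimensional measure by Fubini's theorem.

*Starting points in $\mathbb R^4$.* The map $x\mapsto x-\nabla f(x)$ is an affine bijection with positive definite linear part. For $x'=(0,y,z)\in G$ and $R$ large, let $x_0$ be the preimage of $(-R,y,z)$. These points form a set of positive measure, and their first coordinate satisfies $|s_0|\ge cR$.

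The point $x'$ lies in $F\subseteq\Omega_0$. It is also the projection of $(-R,y,z)$ onto the half-space $\{s\ge0\}\supseteq\Omega_0$. Hence $x_0+d_0=x'$.

The leading 5×5 block of $\mathcal A(x')$ has kernel $\mathbb Re_1$, and $Q(d_0)_{11}=s_0^2>0$. So the leading 5×5 block of $\mathcal A_0(d_0)=\mathcal A(x')-Q(d_0)$ is negative definite. The only multiplier is then $Z=Re_6e_6^T$. It follows that $\Gamma_0\ge Rs_0^2-O(R^2)$, whereas $\frac12d_0^T\nabla^2f\,d_0=O(R^2)$. For large $R$ the unit step is accepted, and $x_1=x'\in G$. ■

## 4 Convergence in the Convex Case

We return to $(P_C)$ and assume throughout that $\mu I\preceq M_k\preceq\Lambda I$ with $\mu>0$. The first lemma does not depend on how $\sigma_k$ is computed.

**Lemma 5** *Let $\{x_k\}$ be a bounded sequence produced by $(T_k)$ and Steps 3 and 4. Suppose that $\Gamma_k\ge c(\|d_k\|^2+v_k)$. Suppose also that $\sigma_k>0$ is either eventually constant, or eventually nondecreasing with limit $\infty$. Then:*

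1. *$\{d_k\}$ is bounded and $\operatorname{dist}(x_k,F)\to0$.*
2. *$\limsup\,(g_k^Td_k+d_k^TM_kd_k)\le0$, and hence $\limsup q_k(d_k)\le0$.*
3. *For $\bar x\in F$ and $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $k$, $f(x_k)\ge f(\bar x)+\varepsilon$ implies $q_k(d_k)\le-c_\varepsilon$.*
4. *If $\sigma_k$ is eventually constant, then $\inf\alpha_k>0$ and every cluster point solves $(P_C)$.*

**Proof.** By (5), $q_k(d_k)\le q_k(\bar x-x_k)\le C$ for a fixed $\bar x\in F$. So $\{d_k\}$ is bounded. Taylor's formula and the convexity of $\lambda_1$ give, for $\alpha\in(0,1]$,

$$\theta_{\sigma_k}(x_k+\alpha d_k)\le\theta_{\sigma_k}(x_k)-\alpha\Gamma_k+C(1+\sigma_k)\alpha^2\|d_k\|^2. \tag{19}$$

If $\sigma_k$ is eventually constant, (19) gives $\inf\alpha_k>0$. Then (3) gives $\Gamma_k\to0$, so $v_k\to0$ and $d_k\to0$.

If $\sigma_k\to\infty$, we use the scaled merit function, as in [3, 4]. With $\underline f=\inf_kf(x_k)$, put $\Phi_k=(f(x_k)-\underline f)/\sigma_k+v_k$. For large $k$,

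$$\Phi_{k+1}\le\frac{f(x_{k+1})-\underline f}{\sigma_k}+v_{k+1}\le\Phi_k-\frac{w\alpha_k\Gamma_k}{\sigma_k}. \tag{20}$$

Thus $\Phi_k$ converges, and $v_k$ and $\Gamma_k/\sigma_k$ have the same limit as $\Phi_k$. If this limit were positive, (19) would bound $\alpha_k$ away from zero, contradicting (20). So $v_k\to0$ in both cases, and 1 follows by compactness.

Let $\tilde x_k$ be the projection of $x_k$ onto $F$. By (5) and the optimality of $d_k$,

$$(g_k+M_kd_k)^Td_k\le(g_k+M_kd_k)^T(\tilde x_k-x_k)\to0,$$

which proves 2. For $\tau\in(0,1)$, the convexity of $f$ gives

$$q_k(d_k)\le q_k\big((1-\tau)\tilde x_k+\tau\bar x-x_k\big)\le\tau(f(\bar x)-f(x_k))+C\tau^2+o(1).$$

A small fixed $\tau$ proves 3. In case 4 we have $q_k(d_k)\to0$, so 3 gives $\limsup f(x_k)\le f(\bar x)$ for every $\bar x\in F$. ■

### 4.1 The original penalty update

We use three hypotheses.

**(H1)** $\mathcal A$ is real analytic on $\mathbb R^n$.

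**(H2)** For some $\hat x$ in the relative interior of $F$ and some $\gamma>\frac12$, we have $\operatorname{dist}(x,F)\le Cv(x)^\gamma$ near $\hat x$.

**(H3)** Each $(T_k)$ has a multiplier, and Step 1 selects one with least $\nu_k$.

Some selection rule is natural here, since without Slater's condition the multiplier sets can be unbounded. Example $(E_1)$ shows that these hypotheses do not keep $\sigma_k$ bounded. They do prevent jamming.

**Proposition 6** *Under (H1)–(H3), every bounded run satisfies $\sum\alpha_k=\infty$.*

**Proof.** Let $V$ be the affine hull of $F$ and $V_0=V-\hat x$. Let the columns of $N$ and $W$ be orthonormal bases of $\operatorname{Ker}\mathcal A(\hat x)$ and of its orthogonal complement. Empty blocks are omitted below.

For $\xi\in\operatorname{Ker}\mathcal A(\hat x)$, the convex function $\varphi=\xi^T\mathcal A\xi$ is nonpositive on $F$ and vanishes at the relative interior point $\hat x$. So it vanishes on $F$. Then $\mathcal A(x)\xi=0$ on $F$, and (H1) gives

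$$\mathcal A(x)N=0\qquad\forall x\in V. \tag{21}$$

The function $\varphi(x)-\nabla\varphi(\hat x)^T(x-\hat x)$ is nonnegative and vanishes on $V$, so $\nabla\varphi$ is constant on $V$. By polarization, the linear map $Bd=N^T(D\mathcal A(x)d)N$ does not depend on $x\in V$. Both $B$ and $H$ vanish on $V_0$.

Conversely, let $Bd\preceq0$ and $Hd=0$. Since $W^T\mathcal A(\hat x)W\prec0$, a Schur complement estimate gives $v(\hat x+\tau d)=O(\tau^2)$ as $\tau\downarrow0$. By (H2), $\operatorname{dist}(\hat x+\tau d,V)=o(\tau)$, so $d\in V_0$. We have shown that

$$\{d:\ Bd\preceq0,\ Hd=0\}=V_0. \tag{22}$$

Compactness of the unit sphere of $V_0^\perp$ now gives

$$\operatorname{dist}(d,V_0)\le C\big(\lambda_1(Bd)_++\|Hd\|\big)\qquad\forall d. \tag{23}$$

By (22), the convex cone $\{B^*X+H^T\lambda:X\succeq0\}$ has closure $V_0^\perp$. A convex set that is dense in a subspace equals that subspace. Choosing preimages of a basis and of its negative, we see that every $r\in V_0^\perp$ can be written as

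$$r=B^*X+H^T\lambda,\qquad X\succeq0,\qquad\operatorname{Tr}X+\|\lambda\|\le C\|r\|. \tag{24}$$

Suppose that $\sum\alpha_k<\infty$, and put $\rho_k=\operatorname{dist}(x_k,V)$. Lemma 5 applies by (4), so $\rho_k\to0$. Replacing $x_k$ by its projection onto $V$ in the constraints of $(T_k)$ shows that $\lambda_1(Bd_k)_++\|Hd_k\|\le C\rho_k$. By (23),

$$\rho_{k+1}\ge(1-C\alpha_k)\rho_k .$$

This is compatible with $\rho_k\to0$ and $\sum\alpha_k<\infty$ only if $x_k\in V$ for all large $k$.

For such $k$, (21) and (22) reduce the constraints of $(T_k)$ to $d\in V_0$ and $W^T\mathcal A_k(d)W\preceq0$. This reduced problem is strictly feasible with a uniform margin, since

$$W^T\mathcal A_k(\hat x-x_k)W\preceq W^T\mathcal A(\hat x)W\preceq-cI .$$

It therefore has a multiplier $Y\succeq0$ with $c\operatorname{Tr}Y\le q_k(\hat x-x_k)-q_k(d_k)\le C$. The vector

$$r=-g_k-M_kd_k-D\mathcal A(x_k)^*(WYW^T)$$

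is bounded and lies in $V_0^\perp$. With $X,\lambda$ from (24), the pair $(NXN^T+WYW^T,\lambda)$ satisfies (1) and is bounded uniformly in $k$.

By (H3), $\{\nu_k\}$ is bounded, so $\sigma_k$ is eventually constant. Lemma 5 then gives $\inf\alpha_k>0$, a contradiction. ■

**Theorem 7** *Assume (H1)–(H3). Suppose that $\nabla f$ is Lipschitz with constant $L_f$ and that $\mu>L_f/2$. Then every cluster point of a bounded run solves $(P_C)$, whether or not $\{\sigma_k\}$ is bounded. The statement becomes false if $\mu=L_f/2$ is allowed, or if $\gamma=\frac12$ is allowed in (H2).*

**Proof.** Choose $\vartheta\in[\frac12,1)$ with $L_f\le2\vartheta\mu$. Then

$$\begin{aligned}f(x_{k+1})-f(x_k)&\le\alpha_k\big(g_k^Td_k+\vartheta\,d_k^TM_kd_k\big)\\ &=\alpha_k\Big(2(1-\vartheta)q_k(d_k)+(2\vartheta-1)\big(g_k^Td_k+d_k^TM_kd_k\big)\Big).\end{aligned}$$

Fix $\bar x\in F$ and $\varepsilon>0$. By Lemma 5, for large $k$ the right side is at most $\varepsilon$. It is at most $-(1-\vartheta)c_\varepsilon\alpha_k$ whenever $f(x_k)\ge f(\bar x)+\varepsilon$. By Proposition 6, $f(x_k)$ therefore falls below $f(\bar x)+\varepsilon$ at some such index, and afterwards it never exceeds $f(\bar x)+2\varepsilon$. All cluster points are feasible, and $\bar x$ and $\varepsilon$ are arbitrary. This proves the first assertion.

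For the first threshold, take $(E_1)$ with $K=2$ and, for instance, $\beta=\frac13$. Then $\mu=1=L_f/2$, and (H1)–(H3) hold by (6) and Lemma 1. Theorem 2 gives bounded runs with no optimal cluster point.

For the second, take $(E_2)$ with least multipliers. There $\mu=1$ and $L_f=\frac34$, and (H2) holds with $\gamma=\frac12$. Theorem 4 gives runs that converge to nonoptimal points. ■

### 4.2 An update without multipliers

Both examples exploit the requirement (2). Consider instead an update based on the model value, of the type described in [11, Section 18.3]. Given $\sigma_{-1}>0$, put

$$\sigma_k=\begin{cases}\sigma_{k-1}&\text{if }\sigma_{k-1}v_k\ge2q_k(d_k),\\ 4q_k(d_k)/v_k&\text{otherwise.}\end{cases} \tag{25}$$

This is well defined, because $v_k=0$ implies $q_k(d_k)\le0$. No multiplier is needed.

**Theorem 8** *Apply the algorithm to $(P_C)$ with the update (25). Without any of (H1)–(H3), every cluster point of a bounded run is a solution. Every run is bounded if $f$ has bounded level sets and a Lipschitz gradient, and $\operatorname{dist}(\cdot,F)\le Cv$ on $\mathbb R^n$. In particular, on $(E_1)$ the iterates converge to $x_*$ from every starting point.*

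**Proof.** Since $\sigma_kv_k\ge2q_k(d_k)$, we have

$$\Gamma_k=\sigma_kv_k-q_k(d_k)+\tfrac12d_k^TM_kd_k\ge\tfrac12\big(\sigma_kv_k+d_k^TM_kd_k\big).$$

Each change of $\sigma_k$ at least doubles it. So Lemma 5 applies to bounded runs, and it settles the case of finitely many changes.

Suppose that there are infinitely many changes, and fix $\bar x\in F$ and $\varepsilon>0$. At each change $q_k(d_k)>0$. At all late changes, Lemma 5 therefore gives $f(x_k)<f(\bar x)+\varepsilon$ and $\sigma_kv_k=4q_k(d_k)\le\varepsilon$. Between changes, $\theta_{\sigma_k}(x_k)$ does not increase. Hence

$$f(x_k)\le\theta_{\sigma_k}(x_k)\le f(\bar x)+2\varepsilon$$

for all large $k$. This proves the first assertion.

Under the additional hypotheses, (20) holds for all $k$ with $\underline f=\min_{\mathbb R^n}f$. For $k\ge1$ it gives $v_k\le\Phi_0$ and

$$\|g_k\|^2\le2L_f(f(x_k)-\underline f)\le2L_f\Phi_0\sigma_{k-1}.$$

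Comparing $d_k$ with the step to the nearest feasible point, we get $q_k(d_k)\le Cv_k(1+\|g_k\|)$. At each change, then,

$$2\sigma_{k-1}<\sigma_k\le C\big(1+\sqrt{\sigma_{k-1}}\big).$$

So $\{\sigma_k\}$ is bounded. By (20), $\{f(x_k)\}$ is bounded, and hence so is $\{x_k\}$. ■
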